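# Multi-Reward Reinforcement Learning When the Rewards Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhang showed that $\widetilde O(SAH^3\log M/\epsilon^2)$ episodes suffice to learn $\epsilon$-optimal policies for $M$ known rewards in a tabular Markov decision process. We ask how far this improves under the promise that one unknown policy is optimal for every reward. For rewards of affine dimension $D\le S$, the factor $\log M$ can be replaced by
$$\min\{\log M,\ D^{2/3}\}$$
throughout the range $\epsilon\le1$, and by nothing polynomially smaller. In particular, for state rewards with polylogarithmic $H$ and $1/\epsilon$, the minimax sample complexity is $\widetilde\Theta(S^{5/3}A)$. This lies strictly between the single-reward rate $SA$ and the reward-free rate $S^2A$. If the common policy is only $\zeta$-optimal, with $\zeta\le\epsilon$, then $D^{2/3}$ becomes $D^{2/3}+D\zeta/\epsilon$.

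The bounds match when $H/\epsilon$ is polylogarithmic. For every $\epsilon\le H/100$, we also prove the lower bound $\Omega(SAH^3\min\{\log M,D^{4/7}\}/\epsilon^2)$ under exact agreement. The hard instances are built from Hadamard codes. The upper bound uses a covering estimate for non-symmetric convex bodies.

## 1 Introduction

In episodic reinforcement learning (RL), an agent explores a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and unknown transitions. When the environment is judged by $M$ known rewards, the same trajectories can serve all of them. Chen and Zhang [1] proved that the price of $M$ rewards is a factor $\log M$, and that this factor is necessary when $\log M\le S$. They ask whether structure shared by the rewards permits a sharper bound.

Their lower bound relies on conflict. Its rewards send the agent to different parts of the MDP, and the hidden transitions are decoded from the many policies that the learner must return. Yet several rewards often describe one task. Examples are differently shaped rewards, an ensemble of reward models, and the rewards consistent with one expert.

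If the rewards have a common optimal policy, solving any one of them might seem enough. However, a policy that is nearly optimal for one of them can still be poor for another. This leads to our question:

> *How much of the factor $\log M$ remains when a single policy is optimal for all $M$ rewards?*

### 1.1 Our Contribution

Suppose that the rewards span an affine space of dimension $D\le S$. This always holds when they depend only on the state. With no promise, the factor $\log M$ saturates at $D$. We show that under agreement it saturates at $D^{2/3}$.

- Theorem 1(a) shows that a bound of the form in [1] must keep a factor $\min\{\log M,D^{2/3}\}$, up to logarithms. This holds even if one policy is exactly optimal for all rewards from every state.
- Theorem 1(b) shows that the full factor $\log M$ is needed at every accuracy $\epsilon\le H/100$, provided $\log M\le D^{4/7}$. In this range it extends the lower bound of [1] to agreeing, stationary state rewards.
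- Theorem 2 attains the factor $D^{2/3}$. With Theorem 1(a), it also shows that the factor rises linearly to $D$ as the agreement is relaxed.

### 1.2 Related Works

**Learning for many rewards.** Reward-free exploration [2] takes $\widetilde\Theta(S^2AH^3/\epsilon^2)$ episodes [3, 4]. Finite reward classes are studied in [1, 5, 6], and linear classes in [7, 8]. The bounds of [7] are linear in the dimension until it reaches $S$. We know of no earlier minimax result under agreement beyond the single-reward lower bound of [9].

| Reference | Episodes | Comment |
|---|---|---|
| [1] | $\widetilde O(SAH^3\log M/\epsilon^2)$ | Any rewards |
| [1] | $\Omega(SAH^3\min\{\log M,S\}/\epsilon^2)$ | Conflicting rewards |
| [9] | $\Omega(SAH^3/\epsilon^2)$ | One reward |
| **Theorem 2** | $\widetilde O(SAH^3\min\{\log M,D^{2/3}\}/\epsilon^2)$ | Agreement, $\epsilon\le D^{1/3}$ |
| **Theorem 1(a)** | $\widetilde\Omega(SAH^3\min\{\log M,D^{2/3}\}/\epsilon^2)$ | Agreement, $\epsilon\asymp H/\log^3D$ |
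| **Theorem 1(b)** | $\Omega(SAH^3\min\{\log M,D^{4/7}\}/\epsilon^2)$ | Agreement, $\epsilon\le H/100$ |

**Testing and lower bound techniques.** Planting an unknown signal in one arm gives logarithmic factors in grouped bandits [10] and horizon-free RL [11]. Our problem reduces to deciding whether a signal lies in a convex cone or in its negative. This is related to testing convex hypotheses [12]. The exponent $2/3$ also occurs in closeness testing [13], and a linear dependence on the tolerance occurs in tolerant testing [14]. We borrow moment matching by duality from [15] and soft covering from [16].

## 2 Preliminaries

**Finite-horizon MDPs.** An episode starts from $s_1\sim\mu$. A *row* is a triple $x=(h,s,a)$, and $P_x$ is its unknown next-state law. Policies may be randomized and may use the history. For a reward $r$ with values in $[0,1]$, let $V_0^{\pi,r}$ be the expected return of $\pi$, and let $V_0^{*,r}=\max_\pi V_0^{\pi,r}$.

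**Agreeing rewards.** The *dimension* of $r^1,\dots,r^M$ is that of their affine hull. Their *disagreement* under $P$ is
$$\operatorname{dis}(P)=\min_\pi\max_{m}\big(V_0^{*,r^m}-V_0^{\pi,r^m}\big).$$
A *state reward* depends on neither the step nor the action.

**The learning problem.** The learner knows the rewards and a number $\zeta\in[0,H]$. It explores and then returns one policy per reward. It succeeds if every policy is $\epsilon$-optimal for its reward.

Consider the least worst-case expected number of episodes that gives success probability at least $1/2$ on every $P$ with $\operatorname{dis}(P)\le\zeta$. We write $\mathsf K$ for its supremum over families of at most $M$ rewards of dimension at most $D$.

**Notations.** The symbols $C,c,\gtrsim$ involve only universal constants. The notation $\widetilde O$ hides powers of $\log(SAH/(\min\{\epsilon,1\}\delta))$, and hides no dependence on $M$. We write $\mathbb V(p,f)$ for the variance of $f$ under $p$. The squared Hellinger distance $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ is subadditive over products and satisfies $\mathrm{TV}\le\mathsf h$.

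## 3 Lower Bound Construction

For the lower bounds we assume
$$A\ge2,\qquad 1024\le D\le S,\qquad M\ge D^2,\qquad H\ge4\log_2S. \tag{1}$$
The construction has four parameters:

- a power of two $L\ge128$;
- an even integer $B\ge2$ with $BL\le D/4$;
- an amplitude $\alpha\in(0,1/2]$;
- a bias $\gamma\in\{0,3\alpha/L\}$.

**Arms.** We use the waiting state and tree of [9, 4, 1]. Let $n_0$ be the largest power of two at most $S/4$. Episodes start in a waiting state, where action 1 stays and the other actions enter a binary tree with $n_0$ leaves. Inside the tree, action 1 goes left and the others go right.

An *arm* consists of a departure step $k\le\lfloor H/4\rfloor$, a leaf, and an action other than 1 at that leaf. There are $I\ge SAH/128$ arms. Arm $i$ is pulled at step $k+1+\log_2n_0\le H/2$. The agent is then absorbed for the remaining $R_i\in[H/2,H]$ steps. Every other transition from a leaf leads to an absorbing state $\bot$.

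**Hadamard blocks.** Put
$$G=\mathbb F_2^{\log_2L},\qquad \chi_u(y)=(-1)^{u\cdot y},\qquad \mathcal Z=(G\setminus\{0\})\times\{\pm1\}.$$
The absorbing states are $\bot$, two coin states $z_\pm$, and the triples $(b,y,\sigma)\in[B]\times\mathcal Z$. In total we use at most $2n_0+2BL\le S$ states.

**Rewards.** Fix a list $\mathcal C$ of strings in $G^B$. Let $\mathcal U$ contain every string formed from the first half of one member of $\mathcal C$ and the second half of another, possibly the same one. For $u\in\mathcal U$, define the state reward $r^u=(1+v_u)/2$, where
$$v_u(b,y,\sigma)=\sigma\chi_{u_b}(y),\qquad v_u(z_\pm)=\pm1,$$
and $v_u=0$ elsewhere. These rewards have dimension at most $BL\le D$.

**Transitions.** Let $\mathcal Q$ be the set of sub-probability vectors on $\mathcal Z$. Each arm has a sign and a *profile* $(q_1,\dots,q_B)\in\mathcal Q^B$. A pull does one of two things, each with probability $1/2$.

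- It flips a $\pm1$ coin and moves to the corresponding coin state. The coin has mean $\gamma$ for a positive arm and $-\gamma$ for a negative arm.
- It picks $b\in[B]$ uniformly and moves to $(b,y,\sigma)$ with probability $q_b(y,\sigma)$. The leftover mass goes to $\bot$.

A profile is *positive* with label $u\in\mathcal C$, or *negative* with label $u\in G^B$, if all but at most $\alpha B/L$ blocks satisfy
$$q_b(y,1)-q_b(y,-1)=\pm\frac{\alpha\chi_{u_b}(y)}{L-1}\qquad\text{for all }y\ne0, \tag{2}$$
with the corresponding sign. The remaining blocks are *irregular* and may be arbitrary.

In a *hard kernel*, one arm has a positive sign and a positive profile. All other arms have negative signs and negative profiles.

## 4 Algorithm

The algorithm learns one central reward very accurately and a small set of representatives coarsely. It works with the costs $c=(1-r)/H$. In this section $L\ge1$ is a real parameter.

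**A center and representatives.** Lemma 5 provides a center $\bar r$ in the convex hull of the rewards and a set $\mathcal N\subseteq[M]$. Every $m$ has a representative $m'\in\mathcal N$ such that
$$r^{m'}+L\bar r=r^m+L\tilde r\quad\text{for some }\tilde r\text{ in the convex hull.} \tag{3}$$

**Exploration and replay.** `Explore` is Q-learning with zero reward, as in [5], using the staged updates of [17] and bonuses of order $1/n$ as in [3]. It returns counts $n(x)$ and a set $\mathcal G$ of *known* pairs $(h,s)$. We then use the sealed replay of [1]. Every recorded policy is run eight more times, and the first $n(x)$ new transitions of each row at a known pair form an empirical kernel.

**Planning.** `Plan` is pessimistic value iteration, which is also used after exploration in [6]. It returns a greedy policy and a nonnegative gap function. Both subroutines appear in Appendix B.

> **Algorithm 1** (for $\zeta\le\epsilon/8$, with budget $K$)
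>
> 1. Set $L=\min\{D^{1/3},\epsilon/(8\zeta)\}$, $\eta=\epsilon/(400H)$ and $t=\log(9SAHK/\delta)$. Compute $\bar r$ and $\mathcal N$.
> 2. Run `Explore` for $K$ episodes. Perform two independent replays to obtain $\widehat P^{(1)}$ and $\widehat P^{(2)}$.
> 3. Let $\bar g$ be the gap function of `Plan`$(\widehat P^{(1)},\bar c,0,\eta/L,t)$.
> 4. For $m'\in\mathcal N$, let $\widehat\pi^{m'}$ be the policy of `Plan`$(\widehat P^{(2)},c^{m'},L\bar g,\eta,t+\log|\mathcal N|)$.
> 5. For each reward $m$, return the policy of its representative.

## 5 Sample Complexity Analysis

Put $\epsilon_0=H/(50000\lceil\log_2D\rceil^3)$.

**Theorem 1 (Lower bounds).** *Assume (1).*

*(a) For all $\epsilon\le\epsilon_0$ and $\zeta\in[0,H]$,*
$$\mathsf K\gtrsim SAH\min\Big\{\frac{\log M}{\log D},\ D^{2/3}+\frac{D\zeta}{H}\Big\}.$$

*(b) For all $\epsilon\le H/100$ and $\zeta=0$,*
$$\mathsf K\gtrsim\frac{SAH^3}{\epsilon^2}\min\{\log M,\ D^{4/7}\}.$$

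*Both bounds hold for state rewards. When $\zeta=0$, each hard kernel has a policy that is optimal for all rewards from every state and step.*

**Theorem 2 (Upper bound).** *Let $M\ge2$, $\epsilon\in(0,H]$, $\delta\in(0,1)$ and*
$$\kappa=\min\big\{\log M,\ D^{2/3}+D\min\{1,\zeta/\epsilon\}\big\}.$$
*There is a learner that succeeds with probability at least $1-\delta$ whenever $\operatorname{dis}(P)\le\zeta$, using*
$$\widetilde O\Big(\frac{SAH^3\kappa}{\epsilon^2}\max\big\{1,\ \epsilon D^{-1/3}\big\}\Big)$$
*episodes.*

Since $H/\epsilon_0$ is polylogarithmic, the two theorems give the following.

**Corollary 1.** *Assume (1). If $\epsilon=\epsilon_0\le D^{1/3}$, then $\mathsf K=\widetilde\Theta(SAH^3\kappa/\epsilon^2)$ for every $\zeta$.*

*For state rewards with $\log M\ge S$, $\epsilon\le\epsilon_0$, and $H,1/\epsilon$ polylogarithmic in $S=D$, the minimax sample complexity is $\widetilde\Theta(S^{5/3}A)$ under exact agreement. Without a promise it is $\widetilde\Theta(S^2A)$.*

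**High-level idea.** Distinct Hadamard codewords have correlation $-1/(L-1)$. A positive profile is therefore very good for some rewards and at worst slightly bad for the others. A coin bias of order $1/L$ then makes its arm best for every reward.

At constant amplitude, the coin reveals an arm's sign after $L^2$ pulls, and the labels can be learned in roughly $B$ pulls. Balancing these costs subject to $BL\asymp D$ gives $D^{2/3}$.

The learner has a third option. Three outcomes in one block with $y_1+y_2+y_3=0$ reveal the sign through $\sigma_1\sigma_2\sigma_3$. Among $N$ pulls there are about $N^3/(B^2L)$ such triples, which leads to $D^{4/7}$. The irregular blocks cancel this leak, along with its higher-order versions.

For the upper bound, no policy beats the common optimal policy on $\tilde r$. By (3), the error on $r^m$ is at most the error on $r^{m'}$ plus $L$ times the error on $\bar r$. The center costs a factor $L^2$ and the representatives cost a factor $D/L$, so the same balance appears.

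### 5.1 Reduction to a Sign Test

**Lemma 1.** *Every hard kernel has the following properties.*

1. *If $\gamma=3\alpha/L$, one policy is optimal for all rewards from every state and step. If $\gamma=0$, then $\operatorname{dis}(P)\le H/L$.*
2. *Suppose that $u\in\mathcal U$ shares its first or second half with the label of the positive arm. Every $(\alpha H/50)$-optimal policy for $r^u$ pulls that arm with probability greater than $1/2$.*

A *draw* from a profile is a pull in which a coin flip is reported only as a blank, and the block index is reported even when the outcome is $\bot$. We say that *the sign can be hidden for $N$ draws* if there are priors on positive and on negative profiles under which the laws of $N$ draws are within total variation $1/16$.

**Lemma 2.** *Suppose that the sign can be hidden for $N$ draws, and that either $\gamma=0$ or $N\alpha^2\le10^{-4}L^2$. Let $\epsilon\le\alpha H/50$. A learner that succeeds with probability at least $1/2$ on every hard kernel needs at least $I(N+1)/64$ expected episodes in the worst case.*

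### 5.2 Hiding the Sign

**Lemma 3 (With irregular blocks).** *Let $J=\lceil\log_2D\rceil$, $\alpha=1/(1000J^3)$ and $\mathcal C=G^B$. Then the sign can be hidden for $B$ draws.*

**Lemma 4 (At every amplitude).** *Suppose that $\lambda=N\alpha^2$ satisfies $\lambda\le B$ and $\lambda^3\le B^2L/256$. For every integer $M_0\ge256e^\lambda$, there is a list $\mathcal C$ of length $M_0$ for which the sign can be hidden for $N$ draws.*

Appendix C proves these lemmas and Theorem 1.

### 5.3 Guarantees for the Algorithm

**Lemma 5 (Covering).** *For every $L\ge1$, there are $\bar r$ and $\mathcal N$ satisfying (3) with $\log|\mathcal N|\le C(D/L)\log^C(2D)$.*

Let $\tau$ be the first step $h$ with $(h,s_h)\notin\mathcal G$, or $H+1$ if there is none. For a function $f$ on rows, write
$$\mathcal J^\pi(f)=\mathbb E^\pi\sum_{h\le H}f(x_h),\qquad \mathcal J^\pi_\tau(f)=\mathbb E^\pi\sum_{h<\tau}f(x_h).$$

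**Lemma 6 (Exploration).** *Let $\beta=CSAHt^2/K$. With probability at least $1-5SAHKe^{-t}$, both replays collect all required samples, and every policy satisfies*
$$\mathbb P^\pi(\tau\le H)\le H\beta,\qquad \mathcal J_\tau^\pi(1/n)\le\beta. \tag{4}$$

**Lemma 7 (Planning).** *Fix counts and a set $\mathcal G$ satisfying (4). Fix a cost $c$ with values in $[0,1/H]$, a penalty $g\ge0$ with $\min_ag(h,s,a)=0$, and $\eta\le1/16$. Let $\widehat P$ be built from independent samples with these counts.*

*Let $W$ and $g'$ be the value and gap functions of* `Plan`$(\widehat P,c,g,\eta,t')$, *and put $W_0=\langle\mu,W_1\rangle$. With probability at least $1-2SAHe^{-t'}$, every policy satisfies*
$$\mathcal J^\pi(c+g)\le W_0+\mathcal J^\pi(g'), \tag{5}$$
$$W_0+\mathcal J_\tau^\pi(g')\le\mathcal J^\pi(c)+2\mathcal J_\tau^\pi(g)+\mathcal E, \tag{6}$$
*where $\mathcal E=24\eta+38t'\beta/\eta+H\beta$.*

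Appendix D proves these lemmas and Theorem 2.

## 6 Discussion

A common optimal policy lowers the point at which $\log M$ saturates from $D$ to $D^{2/3}$. No polynomially smaller factor is valid at all accuracies. We leave three questions open.

(i) When $\epsilon/H$ is polynomially small, our results place the exponent of $D$ only between $4/7$ and $2/3$.

(ii) We have not determined the rate for $D>S$, or removed the last factor in Theorem 2 when $\epsilon>D^{1/3}$.

(iii) Theorem 2 concerns samples only. We have not shown how to compute the center and the representatives efficiently.

# Appendices

## A Technical Lemmas

The results of this appendix are used only for Theorem 2.

For a convex body $\mathcal K\subset\mathbb R^d$ with $0$ in its interior, let $\mathsf m(\mathcal K)$ and $\mathsf m^*(\mathcal K)$ be the averages over the unit sphere of its gauge and its support function. Let $\mathbb B$ be the Euclidean unit ball. Let $\operatorname{Cov}(X,Y)$ be the least number of translates of $Y$ that cover $X$.

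**Lemma 8 (Bizeul–Klartag [18], with [19]).** *Every convex body in $\mathbb R^d$, symmetric or not, has an invertible affine image $\mathcal K$ with $0$ in its interior and $\mathsf m(\mathcal K)\,\mathsf m^*(\mathcal K)\le C\log^C(2d)$.*

**Lemma 9 (Sudakov and dual Sudakov inequalities [20, Chapter 4]).** *For a convex body $\mathcal K$, a symmetric convex body $\mathcal K_0$ and $s>0$,*
$$\log\operatorname{Cov}(\mathcal K,s\mathbb B)\le Cd\,\frac{\mathsf m^*(\mathcal K)^2}{s^2},\qquad \log\operatorname{Cov}(\mathbb B,s\mathcal K_0)\le Cd\,\frac{\mathsf m(\mathcal K_0)^2}{s^2}.$$

**Lemma 10 ([1, Theorem 1]).** *For $M\ge2$ known rewards and any $\epsilon\in(0,H]$, $\epsilon$-optimal policies for all of them can be learned with probability $1-\delta$ in*
$$O\Big(\frac{SAH^3\log M}{\epsilon^2}\log^4\frac{SAH\log M}{\min\{\epsilon,1\}\delta}\Big)$$
*episodes.*

**Lemma 11 (see [1, Appendix A]).** *Let $X_i\in[0,1]$ be adapted, with conditional means $Y_i$. Each of the inequalities $\sum X_i\le2\sum Y_i+2t$ and $\sum Y_i\le2\sum X_i+2t$ holds with probability at least $1-e^{-t}$.*

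**Lemma 12.** *Let $X_1,\dots,X_n\in[-1,1]$ be martingale differences, and put $\Lambda=\log(\frac1n\sum_ie^{X_i})$. Then $\Lambda\ge-18t/n$ with probability at least $1-e^{-t}$. If the $X_i$ are i.i.d., then also $\Lambda\le4\mathbb EX_1^2+t/n$ with probability at least $1-e^{-t}$.*

*Proof.* Put $Y_i=e^{X_i}-1$. Then $X_i+X_i^2/3\le Y_i\le X_i+X_i^2$ and $Y_i^2\le3X_i^2$. We use $e^y\le1+y+y^2$ for $y\le e-1$.

These inequalities show that the conditional mean of $e^{-Y_i/9}$ is at most one. Hence $\sum Y_i\ge-9t$ with the stated probability. If $18t\le n$, this gives $\Lambda\ge\log(1-9t/n)\ge-18t/n$. Otherwise use $\Lambda\ge-1$.

For the second claim, combine $\mathbb Ee^{Y_i}\le\exp(4\mathbb EX_1^2)$, the bound $\Lambda\le\frac1n\sum Y_i$, and Markov's inequality. ∎

## B Auxiliary Algorithms

> **Algorithm 2:** `Explore`
>
> 1. Set $F(x)=1$ for all rows. Write $F_h(s)=\max_aF(h,s,a)$ and $F_{H+1}=0$.
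> 2. Divide the visits to each row into consecutive batches of sizes $\ell_1=H$ and $\ell_{j+1}=\ell_j+\lfloor\ell_j/H\rfloor$.
> 3. In each episode, act greedily for $F$. At step $h$, record $F_{h+1}(s_{h+1})$ for the visited row.
> 4. After the episode, update each row $x$ that has just completed a batch. If this is batch $j$ and its records have mean $\bar X_j$, set
> $$F(x)\leftarrow\min\{F(x),\bar X_j+b_j\},\qquad b_j=\frac{36t}{\ell_j}+\frac{2H}{\ell_1+\dots+\ell_j}.$$
> 5. After $K$ episodes, return the policies played, the visit counts $n(x)$, and $\mathcal G=\{(h,s):F_h(s)<1\}$.

> **Algorithm 3:** `Plan`$(\widehat P,c,g,\eta,t')$
>
> Set $W_{H+1}=0$. For $h=H,\dots,1$, do the following.
>
> 1. For each row $x=(h,s,a)$, set $Z(x)=1-h/H$ if $(h,s)\notin\mathcal G$. Otherwise set
> $$Z(x)=\min\Big\{1-\frac hH,\ \frac1\eta\log\langle\widehat P_x,e^{\eta W_{h+1}}\rangle+\frac{18t'}{\eta n(x)}\Big\}.$$
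> 2. Set $W_h(s)=\min_a(c+g+Z)(h,s,a)$ and $g'(x)=(c+g+Z)(x)-W_h(s)$.
>
> Return $W$, $g'$, and a policy that only takes actions with $g'=0$.

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 1

For an arm $i$ with profile $(q_b)$, put
$$\phi_i(u)=\frac1B\sum_{b,y,\sigma}q_b(y,\sigma)\,\sigma\chi_{u_b}(y).$$
Under $r^u$, pulling this arm has value $H/2+R_i(\phi_i(u)\pm\gamma)/4$, where the sign is that of the arm. Pulling no arm has value $H/2$. The value of any policy is an average of these values.

The mean of $\chi_w(y)\chi_{w'}(y)$ over $y\ne0$ is $1$ if $w=w'$, and $-1/(L-1)$ otherwise. An irregular block contributes at most $1/B$ to $\phi_i$ in absolute value. Therefore, for every $u$,
$$\phi_i(u)\ge-\frac{3\alpha}L\ \text{ for the positive arm},\qquad \phi_i(u)\le\frac{3\alpha}L\ \text{ for negative arms}.$$

If $\gamma=3\alpha/L$, the positive arm is worth at least $H/2$ and each negative arm at most $H/2$. It is then optimal, for every reward, to pull the positive arm whenever it is still reachable and to pull no arm otherwise. If $\gamma=0$, this policy loses at most $3\alpha H/(2L)\le H/L$.

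For $u$ as in the second claim, the positive arm has $\phi_i(u)\ge\alpha/2-4\alpha/L\ge15\alpha/32$. Its value exceeds that of every alternative by at least
$$\frac H8\cdot\frac{15\alpha}{32}-\frac H4\cdot\frac{3\alpha}{128}>\frac{\alpha H}{20}.$$
A policy that pulls it with probability at most $1/2$ loses more than $\alpha H/40$. ∎

### C.2 Proof of Lemma 2

**Step 1: decoding.** Call arm $i$ *marked* by the output if there is $u^*\in\mathcal C$ with the following property. For every $u\in\mathcal U$ that shares its first or second half with $u^*$, the policy returned for $r^u$ pulls $i$ with probability greater than $1/2$. These probabilities depend only on the known tree.

At most one arm is marked. Indeed, given witnesses for two arms, join the first half of one to the second half of the other. The policy for that string would pull each of the two arms with probability greater than $1/2$, which is impossible. By Lemma 1, a successful output marks the positive arm.

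**Step 2: changing one arm.** Let $\bar K$ be the worst-case expected number of episodes. Stop the learner, marking nothing, if it asks for more than $4\bar K$ episodes.

Under $\mathbb P_0$, all arms are negative, with independent profiles from the negative prior. Under $\mathbb P_i$, arm $i$ is instead positive, with a profile from the positive prior. Every kernel drawn under $\mathbb P_i$ is hard, so $\mathbb P_i(i\text{ is marked})\ge1/4$.

Generate the outcomes of each arm in advance. The two coins have squared Hellinger distance at most $2\gamma^2$. Hence the laws of the first $N$ outcomes of arm $i$ under $\mathbb P_0$ and $\mathbb P_i$ are within total variation
$$1/16+\sqrt{2N\gamma^2}\le1/8.$$

Let $N_i$ count the pulls of arm $i$. The event that $i$ is marked or $N_i>N$ is determined by these $N$ outcomes, the outcomes of the other arms, and the learner's randomness. Thus
$$\tfrac14\le\mathbb P_0(i\text{ is marked})+\mathbb P_0(N_i>N)+\tfrac18.$$
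Summing over $i$ gives $I/8\le1+4\bar K/(N+1)$. The claim follows since $I\ge16$. ∎

### C.3 Proof of Lemma 3

For $w\in G$, define
$$q^\pm_w(y,\sigma)=\frac\alpha{L-1}\mathbf 1\{\sigma=\pm\chi_w(y)\}.$$
These vectors satisfy (2). Throughout the proof, $w$ is uniform on $G$.

**Step 1: the moments are close.** Fix nonzero $y_1,\dots,y_j$. Suppose that no subfamily of odd size sums to zero. Then the linear system $w_0\cdot y_i=1$, $i\le j$, has a solution. Replacing $w$ by $w+w_0$ negates every $\chi_w(y_i)$, so the vector $(\chi_w(y_i))_i$ has the same law as its negative.

For independent uniform nonzero $y_i$, an odd subfamily sums to zero with probability at most $2^{j-1}/(L-1)\le2^j/L$. This never happens when $j\le2$. Consequently
$$\sum_{z\in\mathcal Z^j}\Big|\mathbb E\prod_iq_w^+(z_i)-\mathbb E\prod_iq_w^-(z_i)\Big|\le\frac{2(2\alpha)^j}L, \tag{7}$$
and the left side vanishes for $j\le2$.

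**Step 2: bounded polynomials have nearly equal means.** Let $\Phi$ be a polynomial of degree at most $J$ with $|\Phi|\le1$ on $\mathcal Q$. Markov's polynomial inequality states that $\|p'\|_\infty\le(2J^2/l)\|p\|_\infty$ for a polynomial $p$ of degree at most $J$ on an interval of length $l$.

Apply it in each variable to $(s_1,\dots,s_j)\mapsto\Phi(\sum_is_i\mathbf e_{z_i})$ on $[0,1/j]^j$, where $\mathbf e_z$ is a coordinate vector. This gives
$$\frac1{j!}\big|\partial_{z_1}\cdots\partial_{z_j}\Phi(0)\big|\le\frac{(2J^2j)^j}{j!}\le(2eJ^2)^j.$$
Expand $\Phi$ at zero and use (7). Since $J^6\alpha^2=10^{-6}$,
$$\big|\mathbb E\Phi(q^+_w)-\mathbb E\Phi(q^-_w)\big|\le\frac2L\sum_{j\ge3}(4eJ^2\alpha)^j\le\frac{4(4e)^3J^6\alpha^3}L\le\frac\alpha{100L}. \tag{8}$$

**Step 3: exact cancellation.** By the Hahn–Banach and Riesz theorems, the linear functional in (8) is represented by a signed measure $\Xi^+-\Xi^-$ on $\mathcal Q$ of total variation norm at most $\alpha/(100L)$. Taking $\Phi=1$ shows that $\Xi^+$ and $\Xi^-$ have the same mass $\theta\le\alpha/(100L)$. Define
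$$\Pi^+=\frac{\operatorname{Law}(q_w^+)+\Xi^-}{1+\theta},\qquad \Pi^-=\frac{\operatorname{Law}(q_w^-)+\Xi^+}{1+\theta}.$$
These probability measures give the same mean to every polynomial of degree at most $J$. The probability of a given sequence of at most $J$ outcomes in $\mathcal Z\cup\{\bot\}$ is such a polynomial in $q$. So $\Pi^+$ and $\Pi^-$ induce the same law on up to $J$ outcomes from a block.

**Step 4: all blocks.** Sample the $B$ blocks independently from $\Pi^+$ or from $\Pi^-$. The sequence of block indices has the same law in both cases. In $B$ draws, some block is selected more than $J$ times with probability at most
$$\frac{B\,2^{-(J+1)}}{(J+1)!}\le\frac1{100}.$$
Outside this event, the two laws coincide.

Finally, condition each prior on having at most $\alpha B/L$ blocks from its $\Xi$ component. By Markov's inequality, this event has probability at least $99/100$. The conditioned priors are supported on positive and on negative profiles, respectively. Their laws of $B$ draws are within total variation $3/100<1/16$. ∎

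### C.4 Proof of Lemma 4

Use the blocks $q_w^\pm(y,\sigma)=(1\pm\alpha\sigma\chi_w(y))/(2(L-1))$, which satisfy (2).

**Step 1: uniform labels.** Relative to the uniform law, $j$ outcomes from one block with a uniform label have density
$$f_\pm=\mathbb E_w\prod_{i\le j}\big(1\pm\alpha\sigma_i\chi_w(y_i)\big).$$
The AM–GM inequality gives $f_++f_-\ge2(1-\alpha^2)^{j/2}$.

Let $\rho$ be the correlation of two independent uniform codewords. It equals $1$ with probability $1/L$, and $-1/(L-1)$ otherwise. Thus $\mathbb E\rho=0$ and $\mathbb E\rho^k\le1/L$ for odd $k$. It follows that
$$\|f_+-f_-\|_2^2=4\sum_{k\text{ odd}}\binom jk\alpha^{2k}\,\mathbb E\rho^k\le\frac4L\binom j3\alpha^6(1+\alpha^2)^{j-3}.$$
Now use $(\sqrt{f_+}-\sqrt{f_-})^2\le(f_+-f_-)^2/(f_++f_-)$. For $\alpha\le1/2$ we have $(1+\alpha^2)/\sqrt{1-\alpha^2}\le1+2\alpha^2$ and $(1-\alpha^2)^{-3/2}\le2$. Hence
$$\mathsf h^2(f_+,f_-)\le\frac4L\binom j3\alpha^6(1+2\alpha^2)^{j-3}.$$

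Given the sequence of block indices, different blocks are independent. Each block is selected $\mathrm{Bin}(N,1/(2B))$ times. The squared Hellinger distance between the two laws of $N$ draws is therefore at most
$$B\cdot\frac{4\alpha^6}L\binom N3(2B)^{-3}\Big(1+\frac{\alpha^2}B\Big)^N\le\frac{\lambda^3}{4B^2L}\le\frac1{32^2}.$$

**Step 2: a short list.** Let $\mathcal C$ consist of $M_0$ independent uniform strings. For a fixed label, the density of $N$ draws relative to the law with $\alpha=0$ has second moment at most $(1+\alpha^2)^N\le e^\lambda$.

The average of the positive densities over $\mathcal C$ thus has expected squared $L^2$ distance at most $e^\lambda/M_0\le1/256$ from their average over $G^B$. For some list, the total variation between the two averages is at most $1/32$. Take positive labels uniformly from this list and negative labels uniformly from $G^B$. The triangle inequality completes the proof. ∎

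### C.5 Proof of Theorem 1

**Part (a).** Take $\alpha$ and $\mathcal C$ from Lemma 3, so that $\epsilon_0=\alpha H/50$. Let $L$ be the smallest power of two that is at least $128$ and at least $\min\{D^{1/3},H/\zeta\}$. Let $B$ be the largest even integer at most
$$\min\{D/(4L),\ \log M/\log D\}.$$
By (1), $B\ge2$, and the number of rewards is $L^B\le M$. Set $N=B$.

If $H/\zeta\ge D^{1/3}$, including when $\zeta=0$, choose $\gamma=3\alpha/L$. The rewards then agree exactly. Also $N\le D/L\le L^2$, so $N\alpha^2\le10^{-4}L^2$. Otherwise choose $\gamma=0$, which gives disagreement at most $H/L\le\zeta$.

In both cases Lemma 2 yields $\mathsf K\gtrsim SAH\cdot B$. The claim follows from $D/L\gtrsim D^{2/3}+D\zeta/H$.

**Part (b).** Let $L$ be the smallest power of two at least $\max\{128,D^{2/7}\}$, and let $B$ be the largest even integer at most $D/(4L)$. Then $B\asymp D^{5/7}$, $L^2\asymp D^{4/7}$ and $B^2L\asymp D^{12/7}$. Choose
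$$\alpha=\frac{50\epsilon}H,\qquad\gamma=\frac{3\alpha}L,\qquad M_0=\lfloor\sqrt M\rfloor,\qquad N=\Big\lfloor\frac{c\min\{\log M,D^{4/7}\}}{\alpha^2}\Big\rfloor.$$
Since $M_0\ge1024$, a small universal $c$ satisfies all hypotheses of Lemmas 2 and 4. There are at most $M_0^2\le M$ rewards, and they agree exactly. Lemma 2 gives the bound. ∎

## D Proofs of the Upper Bound

### D.1 Proof of Lemma 5

We may assume that the rewards are not all equal. Identify their affine hull with $\mathbb R^d$, $d\le D$, so that their convex hull $\mathcal K$ is in the position of Lemma 8. Let $\bar r$ be the point identified with the origin. The symmetric body $\mathcal K_0=\mathcal K\cap(-\mathcal K)$ has $\mathsf m(\mathcal K_0)\le2\mathsf m(\mathcal K)$.

Choose $s,s'$ with $ss'=L/2$ and $\mathsf m^*(\mathcal K)/s=\mathsf m(\mathcal K)/s'$. By Lemma 9,
$$\log\operatorname{Cov}\big(\mathcal K,\tfrac L2\mathcal K_0\big)\le\log\operatorname{Cov}(\mathcal K,s\mathbb B)+\log\operatorname{Cov}(\mathbb B,s'\mathcal K_0)\le\frac{Cd\,\mathsf m(\mathcal K)\mathsf m^*(\mathcal K)}L.$$
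From each translate that contains a reward, choose one reward as a representative. In these coordinates, $r^{m'}-r^m\in L\mathcal K_0\subseteq L\mathcal K$. In the original coordinates this reads $r^{m'}-r^m=L(\tilde r-\bar r)$, which is (3). ∎

### D.2 Proof of Lemma 6

Let $F^k$ be the table at the start of episode $k$, and let $F$ be the final table. The entries never increase.

**Step 1: the final value is small.** Put $\Sigma_h=\sum_kF_h^k(s_h^k)$. During batch $j+1$ of a row, its entry is at most $\bar X_j+b_j$. We have
$$(1+1/(2H))\ell_j\le\ell_{j+1}\le(1+1/H)\ell_j,$$
so a row completes $O(Ht)$ batches. Over these batches, $\sum_j\ell_j/(\ell_1+\dots+\ell_j)\le1+\log K$, and hence $\sum_j\ell_{j+1}b_j=O(Ht^2)$. The first batch of a row contributes at most $H$. Thus
$$\Sigma_h\le(1+1/H)\Sigma_{h+1}+O(SAHt^2),$$
which gives $\Sigma_1=O(SAH^2t^2)$. By monotonicity and Lemma 11,
$$\langle\mu,F_1\rangle\le(2\Sigma_1+2t)/K=O(SAH^2t^2/K).$$

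**Step 2: a bound for every policy.** Put $U_h=\log(1+F_h)$. If $X$ is a record of a row $x$ at step $h$, the conditional mean of $\log(1+X)$ is at least $\langle P_x,U_{h+1}\rangle$, by monotonicity.

Apply Lemma 12 to the centered variables $\log(1+X)$ in each batch, using zeros for visits that never occur. Outside an event of probability $SAHKe^{-t}$, every completed batch satisfies
$$\log(1+\bar X_j)\ge\langle P_x,U_{h+1}\rangle-18t/\ell_j.$$

If $(h,s)\in\mathcal G$, every row $x=(h,s,a)$ has $F(x)=\bar X_j+b_j<1$ for some $j$. It follows that $n(x)>36t$ and
$$U_h(s)\ge\log(1+\bar X_j)+b_j/2\ge\langle P_x,U_{h+1}\rangle+H/n(x).$$
Sum this inequality along any policy until time $\tau$. Since $U_h(s)=\log2$ outside $\mathcal G$,
$$(\log2)\,\mathbb P^\pi(\tau\le H)+H\,\mathcal J_\tau^\pi(1/n)\le\langle\mu,F_1\rangle.$$
With Step 1, this proves (4).

**Step 3: replay.** This step follows [1]. Let $d^k(x)$ be the probability that the $k$th policy visits $x$. Lemma 11 gives $\sum_kd^k(x)\ge n(x)/2-t\ge3n(x)/8$ for rows at known pairs. A replay therefore visits $x$ at least $3n(x)$ times in expectation. By Chernoff's bound, it falls short of $n(x)$ with probability at most $e^{-2n(x)/3}\le e^{-t}$. A union bound finishes the proof. ∎

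### D.3 Proof of Lemma 7

Every state has an action with $g=0$, so $0\le W_h\le1-(h-1)/H$ by induction. Put $\xi(x)=Z(x)-\langle P_x,W_{h+1}\rangle$.

The vector $W_{h+1}$ is independent of the samples at step $h$. Apply Lemma 12 to $\eta(W_{h+1}(s')-\langle P_x,W_{h+1}\rangle)$. With the stated probability, $\xi\ge0$ everywhere, and rows at known pairs satisfy
$$\xi(x)\le4\eta\,\mathbb V(P_x,W_{h+1})+\frac{19t'}{\eta n(x)}. \tag{9}$$

By construction,
$$W_h(s)+g'(x)=(c+g+\xi)(x)+\langle P_x,W_{h+1}\rangle. \tag{10}$$
Summing (10) over a whole episode gives (5). Summing it until time $\tau$ gives
$$W_0+\mathcal J_\tau^\pi(g')\le\mathcal J_\tau^\pi(c+g+\xi)+H\beta. \tag{11}$$

Equation (10) also implies $W_h(s)^2-\langle P_x,W_{h+1}\rangle^2\le2(c+g+\xi)(x)$. Telescoping the squares yields
$$\mathbb E^\pi\sum_{h<\tau}\mathbb V(P_{x_h},W_{h+1})\le3+2\mathcal J_\tau^\pi(g+\xi).$$
Combine this with (9), (4) and $\eta\le1/16$ to obtain
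$$\mathcal J_\tau^\pi(\xi)\le24\eta+\mathcal J_\tau^\pi(g)+38t'\beta/\eta.$$
Substituting into (11) proves (6). ∎

### D.4 Proof of Theorem 2

If $\kappa=\log M$, use Lemma 10. If $\zeta>\epsilon/8$, take an $\epsilon/(4H)$-net of the rewards in the supremum norm, of size at most $(1+8H/\epsilon)^D$. Apply Lemma 10 to the net with accuracy $\epsilon/2$. In the remaining case, run Algorithm 1.

**Failure probability.** Condition on the exploration, and generate the transitions of each replay from independent sequences, one per row. Apply Lemma 7 to the first $n(x)$ entries of these sequences. The penalty $\bar g$ is independent of the second replay. On the event of Lemma 6, these entries are the samples actually collected. All the required events hold with probability at least $1-9SAHKe^{-t}=1-\delta$.

**The center.** Put $z=\zeta/H$, and let $\pi^\circ$ attain the minimum in $\operatorname{dis}(P)$. By linearity, every policy $\pi$ and every cost $c$ in the convex hull satisfy
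$$\mathcal J^\pi(c)\ge\mathcal J^{\pi^\circ}(c)-z. \tag{12}$$
Let $\bar W$ be the value function in line 3. Let $\mathcal E_1$ and $\mathcal E_2$ be the error terms of Lemma 7 in lines 3 and 4.

Applying (5) to the greedy policy, and then (12), gives $\bar W_0\ge\mathcal J^{\pi^\circ}(\bar c)-z$. Applying (6) to $\pi^\circ$ now gives
$$\bar W_0\le\mathcal J^{\pi^\circ}(\bar c)+\mathcal E_1,\qquad \mathcal J_\tau^{\pi^\circ}(\bar g)\le\mathcal E_1+z.$$

**The representatives.** Fix $m$, let $\widehat\pi$ be the policy returned for it, and put $\Delta(c)=\mathcal J^{\widehat\pi}(c)-\mathcal J^{\pi^\circ}(c)$. For line 4, apply (5) to $\widehat\pi$ and (6) to $\pi^\circ$:
$$\Delta(c^{m'})+L\mathcal J^{\widehat\pi}(\bar g)\le2L(\mathcal E_1+z)+\mathcal E_2.$$
For line 3, apply (5) to $\widehat\pi$:
$$\Delta(\bar c)\le\mathcal E_1+\mathcal J^{\widehat\pi}(\bar g).$$
By (3) and (12),
$$\Delta(c^m)=\Delta(c^{m'})+L\Delta(\bar c)-L\Delta(\tilde c)\le3L\mathcal E_1+\mathcal E_2+3Lz.$$
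The error of $\widehat\pi$ on $r^m$ is therefore at most $H(3L\mathcal E_1+\mathcal E_2)+4L\zeta$. The choice of $L$ ensures $4L\zeta\le\epsilon/2$.

**Total episode complexity.** We have
$$3L\mathcal E_1+\mathcal E_2=96\eta+\frac{38\beta}\eta\big(3L^2t+t+\log|\mathcal N|\big)+(3L+1)H\beta.$$
Since $96\eta\le\epsilon/(4H)$, this is at most $\epsilon/(2H)$ for some
$$K=\widetilde O\Big(\frac{SAH^3(L^2+\log|\mathcal N|)}{\epsilon^2}+\frac{SAH^3L}\epsilon\Big).$$
Here $L\le D^{1/3}$, and Lemma 5 gives $\log|\mathcal N|=\widetilde O(D^{2/3}+D\zeta/\epsilon)$. The exploration and the two replays use $17K$ episodes, which proves the theorem. ∎
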